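# Bounded Spectra and Universal Multifractality in Heavy-Tailed Neural Networks Conditioned on a Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Jacobian of a recurrent network with symmetric $\alpha$-stable weights, $1<\alpha<2$, without assuming that the neural gains are independent of the weights. The transfer function may be any bounded $C^1$ function with $0<\phi'(x)\le C/(1+|x|)$. When the network is conditioned on a mean-field fixed point, we prove that all but a bounded number of eigenvalues lie in any disc larger than an explicit one. The independence approximation predicts unbounded support. We also prove that every right eigenvector whose eigenvalue is not very small is multifractal, and that all but $o(N)$ of them have dimensions $D_q=(1-2q/\alpha)_+/(1-q)$. Under explicit subcriticality conditions, which hold for $\tanh$ units with a large constant input, both results hold with high probability at every fixed point of the unconditioned network.

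*Introduction.—* The eigenvalues of a network's Jacobian decide whether a fixed point is stable, and its eigenvectors decide which units take part in the fluctuations. In a random rate network the Jacobian is built from the connectivity and a diagonal matrix of gains. The gains depend on the connectivity, because the fixed point does. For Gaussian weights [1,2] this dependence is mild: imposing the fixed-point equation is a perturbation of rank one [3].

Wardak and Gong [4] analysed heavy-tailed networks by a cavity method that takes the gains to be independent of the weights. They predicted that the limiting spectrum has unbounded support. They also predicted that the right eigenvectors are multifractal if $\phi'(x)=O(|x|^{-p})$ with $\alpha(1+1/p)<2$. For gains with an atom at zero they derived $D_q=(1-2q/\alpha)_+/(1-q)$. For smooth sigmoids they obtained $D_q=0$ when $q>1$, and lower bounds when $q<1$.

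The closest rigorous result is the limiting spectral law for i.i.d. heavy-tailed matrices [5], whose support is indeed unbounded. There are analogues for elliptic and self-normalized matrices [6], and an eigenvector theory for symmetric matrices [7]. Later work on the dynamics of these networks includes Refs. [8]. In ecological models, selecting an equilibrium is known to create correlations that move an outlying eigenvalue [9]. We know of no earlier theorem on the fixed-point Jacobian of a heavy-tailed network.

Here we keep the dependence, for symmetric stable weights with $1<\alpha<2$, and show that it changes both predictions. A very large weight saturates the neuron that receives it. That neuron has a large component in the right eigenvectors, but its gain is too small to pass the perturbation on. At a conditioned mean-field fixed point, this confines the spectrum and removes the threshold $\alpha(1+1/p)<2$. Complete proofs are in the Supplemental Material.

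*Network model and the fixed-point ensemble.—* The dynamics are
$$h_i'(t)=-h_i(t)+\sum_{j=1}^N W_{ij}\phi(h_j(t)).\tag{1}$$
The weights are independent, with $\mathbb E e^{itW_{ij}}=\exp(-g^\alpha|t|^\alpha/2N)$, $g>0$ and $1<\alpha<2$. Unlike Ref. [4], we keep the diagonal entries. Throughout, $\phi$ is a *sigmoid*, meaning that it is bounded and $C^1$ with
$$0<\phi'(x)\le C/(1+|x|).\tag{2}$$
The upper bound is automatic if $\phi'$ is monotone near $\pm\infty$.

Let $Z$ have characteristic function $e^{-|t|^\alpha}$, and let $p_s$ be the density of $sZ$. For $x\in\mathbb C^N$ put
$$\|x\|=g\Big(\frac1{2N}\sum_j|x_j|^\alpha\Big)^{1/\alpha}.$$
If $W_i$ is a row and $x$ is real, then $W_i\cdot x$ has the law of $\|x\|Z$. For a state $h$ write
$$\Phi_j=\phi(h_j),\quad \sigma=\|\Phi\|,\quad \chi_j=\phi'(h_j),\quad G=\operatorname{diag}_j\chi_j,\quad M=WG.$$
The state is a fixed point if $W\Phi=h$. The linearization there is $-\mathrm{Id}+M$, and as in Ref. [4] we call $M$ the Jacobian.

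Lévy mean-field theory [4] gives the components of a fixed point the density $p_{s_*}$, where
$$s_*^\alpha=F(s_*),\qquad F(s)=\frac{g^\alpha}2\int|\phi(x)|^\alpha p_s(x)\,dx.\tag{3}$$
A positive solution exists, since $F$ is bounded and $F(s)/s^\alpha\to\infty$ as $s\to0$. We fix one.

Let $\mathbb P_h$ be the law of $W$ conditioned on $W\Phi=h$, obtained by restricting the density of $W$ to this affine space. The *fixed-point ensemble* $\mathbb P_s$ draws the $h_i$ independently from $p_s$ and then draws $W$ from $\mathbb P_h$. Thus the gains have the same distribution as in Ref. [4] when $s=s_*$, but $h$ is now an exact fixed point. Below, $s_N$ is any sequence converging to $s_*$.

*Network stability and a bounded spectrum.—* Define
$$\tau_s(x)=\frac1{p_s(x)}\int_{|x|}^\infty u\,p_s(u)\,du,\qquad \vartheta_s(x)=\frac{(\alpha-1)g^\alpha}{2s^\alpha}\,\tau_s(x)\,\phi'(x)^2|\phi(x)|^{\alpha-2},$$
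and
$$\Lambda(s)=\int\vartheta_sp_s\,dx,\qquad \Lambda_h=\frac1N\sum_i\vartheta_\sigma(h_i),\qquad r_*=\sqrt{\Lambda(s_*)}.\tag{4}$$
The integral is finite, because $\tau_sp_s\phi'$ is bounded and $\int\phi'|\phi|^{\alpha-2}dx<\infty$.

**Theorem 1.** For every $N$, every $h$ with all $\Phi_j\neq0$, and every $r>\sqrt{\Lambda_h}$, the eigenvalues of $M$ satisfy
$$\mathbb E_h\prod_{k=1}^N\max\Big(1,\frac{|\lambda_k|}r\Big)^2\le\frac{C_\alpha}{1-\Lambda_h/r^2}.\tag{5}$$
Under $\mathbb P_{s_N}$ the spectral radius of $M$ is bounded in probability. So is the number of eigenvalues with $|\lambda|>r$, for each $r>r_*$.

The density obtained from independent gains puts a positive fraction of the eigenvalues beyond every radius [4]. It therefore does not describe this Jacobian. Setting $\alpha=2$ in Eq. (4) gives the classical value $r_*^2=g^2\langle\phi'^2\rangle$.

*Multifractal modes for every sigmoid.—* The inverse participation ratio of a vector is
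$$\mathrm{IPR}_q(v)=\sum_i|v_i|^{2q}\Big/\Big(\sum_i|v_i|^2\Big)^q,$$
and for $q\neq1$ the dimension $D_q$ is defined by $\mathrm{IPR}_q=N^{(1-q)D_q+o(1)}$.

Call a right eigenvector $Mv=\lambda v$ *regular* if $|\lambda|\ge e^{-\sqrt{\log N}}$. Normalize it by $\|Gv\|=|\lambda|$, and define $b(v)$ by $\max_i|v_i|=N^{b(v)}$.

**Theorem 2.** Fix $\epsilon>0$, $q>0$ and $0\le a<1/\alpha$. With $\mathbb P_{s_N}$-probability tending to one, the eigenvalues of $M$ are simple and the following statements hold.

(i) Every regular eigenvector satisfies
$$N^{1-\alpha a-\epsilon}\le\#\{i:|v_i|\ge N^a\}\le N^{1-\alpha a+\epsilon},\tag{6}$$
$$\frac1\alpha-\epsilon\le b(v)\le\frac2\alpha+\epsilon,\qquad\big|\log_N\mathrm{IPR}_q(v)-(1-2qb(v))_+\big|\le\epsilon.\tag{7}$$

(ii) All but at most $N^{1-\epsilon}$ regular eigenvectors have $b(v)\le1/\alpha+\epsilon$.

(iii) If also $\phi'(x)\ge e^{-C(1+|x|)}$, then all but at most $\epsilon N$ eigenvectors are regular.

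By (i), every regular eigenvector has $D_q=0$ for $q\ge\alpha/2$ and $D_q\to1$ as $q\to0$, so it is multifractal. By (ii), all but $o(N)$ of them have
$$D_q=\frac{(1-2q/\alpha)_+}{1-q},\tag{8}$$
whatever the gain and the sigmoid.

Part (iii) covers $\tanh$, the logistic function and $\arctan$. For $\arctan$ and $\alpha>4/3$, the criterion of Ref. [4] classifies the eigenvectors as delocalized. At a conditioned fixed point they obey Eq. (8) instead.

*Fixed points of the unconditioned network.—* The Kac–Rice formula weights the conditioned law by $|\det(\mathrm{Id}-M)|$. The proof of Theorem 1 controls this weight when $\Lambda<1$. Put $s_+=2^{-1/\alpha}g\sup|\phi|$, which is an upper bound for $\sigma$.

**Theorem 3.** Let $W$ have independent entries, with no conditioning. Assume that

- $\phi(0)\ne0$;
- $s_*$ is the only positive zero of $s^\alpha-F(s)$, and it is simple;
- $\sup_{0<s\le s_+}\Lambda(s)<1$.

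Then Eq. (1) has a fixed point, and the expected number of fixed points is bounded in $N$. With probability tending to one, the conclusions of Theorem 2 hold at every fixed point. The spectral radius and the number of eigenvalues beyond any $r>r_*$, maximized over the fixed points, are bounded in probability.

The assumptions hold for every sigmoid with $\phi(0)\neq0$ when $g$ is small. They also hold for $\phi(x)=\tanh(x+\beta)$ at every $g$ when the constant input $|\beta|$ is large. In these networks the number of unstable directions stays bounded in probability as $N$ grows.

*Discussion.—* In the fixed-point ensemble, saturation bounds the eigenvalues and also fixes the exponents of the eigenvectors. The exponents depend only on the tail of the weights.

We do not prove that the empirical spectral distribution converges, or that the radius $r_*$ is attained. For $\tanh$ without input, Theorems 1 and 2 apply at every gain, but Theorem 3 does not apply. We make no claim about left eigenvectors or about Jacobians along chaotic trajectories.

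# Supplemental Material

Section I studies one conditioned row. Sections II and III prove Theorems 1 and 2, and Sec. IV proves Theorem 3.

The constants $C,c>0$ do not depend on $N$. We write $|x|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $H_i=1+|h_i|$. The product $x\cdot y$ is bilinear. "With high probability" means with probability $1-o(1)$.

We use the standard estimates [14]
$$p_1(x)\asymp(1+|x|)^{-1-\alpha},\qquad |p_1^{(k)}(x)|\le C(1+|x|)^{-1-\alpha-k}\quad(k=1,2).$$
They give $\tau_s(x)\asymp s^2+x^2$ and, uniformly in $s$ and $x$,
$$|s\partial_s\log p_s|+|(s\partial_s)^2\log p_s|+|s\partial_s\log\tau_s|\le C_\alpha.\tag{S1}$$

## I. STABLE ROWS UNDER A LINEAR CONSTRAINT

Under $\mathbb P_h$ the rows are independent. In this section $X$ is one row, conditioned on $X\cdot\Phi=\eta$. We assume that all $\Phi_j\ne0$ and put $H=1+|\eta|$. Fourier inversion in $\eta$ gives
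$$\mathbb E e^{it\cdot X}=\frac1{2\pi p_\sigma(\eta)}\int e^{-i\xi\eta}\,e^{-\|t+\xi\Phi\|^\alpha}\,d\xi,\qquad t\in\mathbb R^N.\tag{S2}$$

### A. Conditioning makes the variance finite

The next lemma is a form of the regression theorem of Kanter and the conditional variance formula of Wu and Cambanis [10].

**Lemma 1.** Put $u_j=(|\Phi_j|^\alpha/\sum_k|\Phi_k|^\alpha)^{1/2}$ and $Y_j=X_j\Phi_j/u_j$. Then
$$\mathbb EY=\eta u,\qquad \operatorname{Cov}Y=(\alpha-1)\tau_\sigma(\eta)(\mathrm{Id}-uu^T).$$

*Proof.* We have $|u|=1$ and $Y\cdot u=\eta$, so it suffices to consider $y\cdot Y$ with $y\perp u$. Its characteristic function at $\delta$ is given by Eq. (S2), with last factor
$$\exp\Big(-\sigma^\alpha\sum_ju_j^2|\xi+\delta y_j/u_j|^\alpha\Big).$$
This is a $C^2$ function of $\delta$ with values in $L^1(d\xi)$, because $|\xi|^{\alpha-2}$ is locally integrable. At $\delta=0$ its first derivative vanishes, and its second derivative is
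$$-\alpha(\alpha-1)\sigma^\alpha|\xi|^{\alpha-2}e^{-|\sigma\xi|^\alpha}|y|^2.$$
Finally,
$$\frac1{2\pi}\int e^{-i\xi\eta}\alpha\sigma^\alpha|\xi|^{\alpha-2}e^{-|\sigma\xi|^\alpha}d\xi=\tau_\sigma(\eta)p_\sigma(\eta),$$
since both sides vanish at infinity and have derivative $-\eta p_\sigma(\eta)$. ∎

### B. Tails and small balls

Fix a compact interval $\mathcal U$ of positive length that contains neither $0$ nor a zero of $\phi$. Put $\mathcal O=\{j:h_j\in\mathcal U\}$. Let $\ell_0$ be a functional of norm one on $(\mathbb R^N,\|\cdot\|)$ with $\ell_0(\Phi)=\sigma$, and put $V=\ker\ell_0$.

**Lemma 2.** The following bounds hold uniformly for $\sigma$ in a compact subset of $(0,\infty)$ and for nonzero $x\in\mathbb C^N$.

(a) For all $t>0$, $\mathbb P(|X\cdot x|>t\|x\|)\le C(H/t)^\alpha$.

(b) For $t\in V$, $|\mathbb Ee^{it\cdot X}|\le CH^{1+\alpha}e^{-c\|t\|^\alpha}$. In particular, for $t\neq0$ the density of $X\cdot t$ is at most $CH^{1+\alpha}/\|t\|$.

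(c) If $\mathcal S\subset\mathbb C^N$ is a subspace of dimension at least $d+1$ and $f$ is a linear form on $\mathcal S$, then
$$\mathbb P\big(|X\cdot y-f(y)|\le\delta\|y\|\text{ for all }y\in\mathcal S\big)\le C_dH^{1+\alpha}\delta^d.$$

(d) If $\eta\in\mathcal U$, then $\mathbb P(|X\cdot x|\le\delta\|x\|)\le C\sqrt\delta$.

(e) Suppose that $|\eta|\ge C$, that $\|x\|\le2$, and that $|x_j|\ge\delta$ for at least $\rho N$ indices $j\in\mathcal O$. Then $\mathbb P(|X\cdot x|\ge c\delta|\eta|-C)\ge c\rho$.

*Proof.* (a) We may take $x$ real with $\|x\|=1$. Before conditioning, the $X_j$ are centered Gaussians with independent positive $\alpha/2$-stable variances $S_j$. Put $Q=\sum_jS_jx_j^2$, $Q_0=\sum_jS_j\Phi_j^2$ and $\zeta=|\eta|/\sqrt{Q_0}$. Both $Q$ and $Q_0/\sigma^2$ have a fixed positive $\alpha/2$-stable law. Hence $\mathbb EQ_0^{-1/2}\le C$ and $\mathbb Ee^{-t^2/16Q}\le Ct^{-\alpha}$.

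Conditioning multiplies the law of $(S_j)$ by $(2\pi Q_0)^{-1/2}e^{-\zeta^2/2}/p_\sigma(\eta)$. Given $(S_j)$ and the constraint, $X\cdot x$ is Gaussian, with variance at most $Q$ and mean of modulus at most $\zeta\sqrt Q$. For a standard Gaussian $\gamma$ and $y>0$,
$$e^{-\zeta^2/4}\,\mathbb P(\zeta+|\gamma|>y)\le2e^{-y^2/16}.$$
The probability in (a) is therefore at most
$$CH^{1+\alpha}\,\mathbb E\big[Q_0^{-1/2}e^{-\zeta^2/4}e^{-t^2/16Q}\big],$$
where the expectation is unconditioned. If $|\eta|\ge1$, use $Q_0^{-1/2}e^{-\zeta^2/4}\le C/|\eta|$. If $|\eta|<1$, drop the middle factor. The first factor is decreasing in $(S_j)$ and the last is increasing, so Harris's inequality bounds the expectation by the product of their expectations.

(b) Applying $\ell_0$ gives $\|t+\xi\Phi\|\ge|\xi|\sigma$. The triangle inequality then gives $\|t+\xi\Phi\|\ge\|t\|/2$. Insert both bounds in Eq. (S2).

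(c) For $m=1,\dots,d$ in turn, choose $x_m\in\mathcal S$ of norm one, annihilated by the complexifications of $\ell_0,\dots,\ell_{m-1}$. After multiplying $x_m$ by $i$ if necessary, $t_m=\operatorname{Re}x_m\in V$ has norm in $[1/2,1]$. Let $\ell_m$ be a real functional of norm one with $\ell_m(t_m)=\|t_m\|$.

The matrix $(\ell_k(t_m))_{k,m=1}^d$ is triangular. Its entries are bounded by $1$ and its diagonal entries are at least $1/2$. Thus $\|\sum_m\xi_mt_m\|\ge c_d|\xi|$. By (b), the vector $(X\cdot t_m)_m$ has a density bounded by $C_dH^{1+\alpha}$. The event confines this vector to a cube of side $2\delta$.

(d) We may take $\delta$ small and $x$ real with $\|x\|=1$. Write $x=\beta\Phi+t$ with $t\in V$. If $\|t\|\ge\sqrt\delta$, use (b). Otherwise $|\beta\eta|\ge c$, so the event forces $|X\cdot t|\ge c/2$, and (a) applies.

(e) For each of the given indices $j$, let $\mathcal E_j$ be the event that
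$$\Big|\sum_{k\ne j}X_k\Phi_k\Big|,\qquad\Big|\sum_{k\ne j}X_kx_k\Big|,\qquad\max_{k\ne j}|X_k\Phi_k|$$
are all at most $L$. For a large constant $L$, its unconditioned probability is at least $1/2$.

Let $|\eta|\ge3L$. The unconditioned density of $X_j\Phi_j$ is at least $cN^{-1}|\eta|^{-1-\alpha}$ on $[\eta-L,\eta+L]$. Dividing by $p_\sigma(\eta)$ shows that $\mathcal E_j$ has conditional probability at least $c/N$. On $\mathcal E_j$ the constraint gives $|X_j\Phi_j|\ge2|\eta|/3>L$. These events are therefore disjoint, and each implies $|X\cdot x|\ge c\delta|\eta|-L$. ∎

## II. SPECTRAL THEORY OF THE CONDITIONED JACOBIAN

### A. The characteristic polynomial: proof of Theorem 1

We bound the eigenvalues through the mean square of the characteristic polynomial, a method developed for independent entries in Refs. [11].

Put $\theta_i=\vartheta_\sigma(h_i)/N$, and let $\Sigma_k$ be the sum of the $k\times k$ principal minors of $M$. We claim that
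$$\mathbb E_h\Sigma_k^2\le C_\alpha\,k!\sum_{|T|=k}\prod_{i\in T}\theta_i\le C_\alpha\Lambda_h^k.\tag{S3}$$

Let $Y_{ij}=W_{ij}\Phi_j/u_j$. Then $M$ has the same characteristic polynomial as $\operatorname{diag}_i(u_i\chi_i/\Phi_i)\,Y$. By Lemma 1, this matrix equals $A+mu^T$, where $m_i=u_i\chi_ih_i/\Phi_i$ and the rows of $A$ are independent and centered, with covariances $\theta_i(\mathrm{Id}-uu^T)$. Since $x^2\le C_\alpha\tau_\sigma(x)$, we have $m_i^2\le C_\alpha\theta_i$.

Expanding by rows gives
$$\Sigma_k=\sum_{|T|=k}\det A_{TT}+\sum_{|T|=k-1}R_T,\qquad R_T=\sum_{i\notin T}m_i\det\begin{pmatrix}A_{TT}&A_{Ti}\\u_T^{T}&u_i\end{pmatrix}.$$
The term indexed by $T$ is multilinear in exactly the rows of $A$ that belong to $T$. Distinct terms are therefore orthogonal.

The second moment of a multilinear form in independent rows is monotone in each covariance matrix. For an upper bound on each term, we may thus give row $i$ independent centered entries of variance $\theta_i$. Minors on the rows $T$ with different column sets are then orthogonal, and each has second moment $|T|!\prod_{i\in T}\theta_i$.

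Expanding along the last row writes $R_T$ as a combination of such minors. The squares of its coefficients sum to
$$\Big(\sum_{i\notin T}m_iu_i\Big)^2+\sum_{i\notin T}m_i^2\sum_{j\in T}u_j^2\le\sum_{i\notin T}m_i^2\le C_\alpha\sum_{i\notin T}\theta_i.$$
Summing over $T$ proves Eq. (S3).

By Jensen's formula and the concavity of the logarithm,
$$\prod_k\max(1,|\lambda_k|/r)^2\le\int_0^{2\pi}\big|\det(\mathrm{Id}-e^{i\omega}M/r)\big|^2\,\frac{d\omega}{2\pi}=\sum_kr^{-2k}\Sigma_k^2.$$
This proves Eq. (5).

Under $\mathbb P_{s_N}$ we have $\sigma^\alpha\to F(s_*)=s_*^\alpha$ in probability. By Eq. (S1), the ratios $\vartheta_\sigma/\vartheta_{s_*}$ and $p_{s_N}/p_{s_*}$ tend uniformly to one. The weak law of large numbers then gives $\Lambda_h\to r_*^2$. Equation (5), used at a radius strictly between $r_*$ and $r$, proves the remaining assertions. ∎

### B. Typical states

With high probability, $h$ has the following properties.

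1. All $\Phi_j\ne0$, $\sigma\in[s_*/2,2s_*]$, and $\Lambda_h\le C$.
2. $\sum_iH_i\le CN$ and $\sum_iH_i^\alpha\le N\log^2N$. In particular $H_i^{1+\alpha}\le N^2$.
3. $|\mathcal O|\ge cN$. For each of finitely many prescribed $a'\in(0,1/\alpha)$, at least $cN^{1-\alpha a'}$ indices satisfy $N^{a'}\le|h_i|\le2N^{a'}$.
4. For every $i$, the vectors $e_i$, $\Phi$ and $Gh$ are linearly independent.

The first three follow from the tail of $p_s$ by truncation and the law of large numbers. For the fourth, note that $x\phi'(x)/\phi(x)$ is not constant, since no power of $x$ is bounded and strictly monotone on $(0,\infty)$. There are thus two intervals on which this ratio has disjoint ranges, and with high probability each contains at least two of the $h_j$.

Until the end of Sec. III we fix such an $h$ and work under $\mathbb P_h$. All estimates are uniform in $h$.

Lemma 2(a) gives $\sum_k\mathbb P_h(|W_{kj}|>t)\le Ct^{-\alpha}\log^2N$ for each column $j$. Fix $\gamma\in(1,\alpha)$. Then
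$$\mathbb E_h\Big(\sum_k|W_{kj}|^\alpha\Big)^{\gamma/\alpha}\le C\log^3N.\tag{S4}$$
To see this, split the entries at $N^{-2}$ and $1$. The small entries contribute at most $1$. For the middle entries, the expected sum of $\alpha$th powers is $O(\log^3N)$. For the large entries, use the subadditivity of $t^{\gamma/\alpha}$.

The same argument, applied to all $N^2$ variables $N^{-1/\alpha}W_{kj}$, shows that $\sum_{k,j}|W_{kj}|^\alpha\le N\log^8N$ with high probability. On this event, Cauchy–Schwarz and the bound of the $\ell^2$ norm by the $\ell^\alpha$ norm give
$$|W_k\cdot x|\le N^{2/\alpha+o(1)}\|x\|\le N^2\|x\|\qquad\text{for all }k\text{ and }x.\tag{S5}$$

### C. Small eigenvalues: proof of Theorem 2(iii)

Order the rows so that the last one belongs to $\mathcal O$. Then $|\det W|=\prod_k\Delta_k$, where $\Delta_k$ is the Euclidean distance from $W_k$ to the span of the earlier rows. By Lemma 2(d), $\Delta_N\ge N^{-2}$ with high probability.

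For $k<N$, condition on the earlier rows. Choose a subspace of $V$ of dimension $m=N-k$ that is orthogonal to them, and let $\Pi$ be the orthogonal projection onto it. Then $\Delta_k\ge|\Pi W_k|$. If $\xi$ is a standard Gaussian vector, Lemma 2(b) gives
$$\mathbb P_h(\Delta_k\le\delta)\le2\,\mathbb E\,e^{-|\Pi W_k|^2/2\delta^2}=2\,\mathbb E\,e^{i\Pi\xi\cdot W_k/\delta}\le CH_k^{1+\alpha}\delta^{1/8}\,\mathbb E\|\Pi\xi\|^{-1/8}.$$
Moreover,
$$\|\Pi\xi\|\ge\frac cN\sum_j|(\Pi\xi)_j|\ge\frac{c\,|\Pi\xi|^2}{N\max_j|\xi_j|}.$$
Since $\mathbb E|\Pi\xi|^{-1/2}\le Cm^{-1/4}$, Cauchy–Schwarz yields $\mathbb E\|\Pi\xi\|^{-1/8}\le C(N\log N/m)^{1/8}$. Integrating over $\delta$, we obtain
$$\mathbb E_h\log_+(1/\Delta_k)\le C+C\log H_k+\log(N\log N/m).$$
The sum over $k<N$ is $O(N\log\log N)$.

The extra hypothesis on $\phi'$ gives $\sum_i\log\chi_i\ge-CN$. Theorem 1 gives $\sum_k\log_+|\lambda_k|=O(N)$ in probability. Hence $\sum_k\log_+(1/|\lambda_k|)=O(N\log\log N)$ in probability. Each eigenvalue of modulus less than $e^{-\sqrt{\log N}}$ contributes at least $\sqrt{\log N}$, so there are $o(N)$ of them. ∎

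## III. EIGENVECTOR LOCALIZATION FOR GENERAL SIGMOIDS

For a regular eigenvector put $w=Gv/\lambda$. Then
$$\|w\|=1,\qquad v=Ww,\qquad B(\lambda)w=0,\qquad\text{where }B(z)=W-zG^{-1}.$$
We show that $w$ is close to a low-dimensional space that does not depend on a chosen set of rows. Discretizing $\lambda$ and deleting rows or columns in this way follows the geometric approach of Rudelson and Vershynin [12].

### A. A right inverse

Fix $\kappa\in(0,1/2)$, and put $l=\lceil N^\kappa\rceil$, $d=\lceil22/\kappa\rceil$ and $I_0=\{1,\dots,d\}$. By Theorem 1, with high probability all regular eigenvectors have $1/l\le|\lambda|\le l$. Let $\mathcal Z$ be an $N^{-8}$-net of the disc $|z|\le N$, of size $O(N^{18})$.

Let $I$ be a deterministic set of at most $l$ indices, disjoint from $I_0$. Let $\mathcal R$ be the complement of $I\cup I_0$, and let $K(z)$ be the common kernel of the rows $B_k(z)$, $k\in\mathcal R$.

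**Lemma 3.** With high probability, for all $z\in\mathcal Z$ and $k\in\mathcal R$ there is a vector $r_k$ that vanishes on $I$ and satisfies
$$\|r_k\|\le l,\qquad B_{k'}(z)\cdot r_k=\delta_{kk'}\quad(k'\in\mathcal R).$$

*Proof.* Consider the vectors that vanish on $I$ and are annihilated by the rows in $\mathcal R\setminus\{k\}$. They form a space of dimension at least $d+1$, which is independent of $W_k$. By Lemma 2(c), it contains an $x$ with $|B_k(z)\cdot x|>\|x\|/l$, except with probability $CN^2l^{-d}$. Rescale $x$, and take a union bound over $z$ and $k$. ∎

We choose $r_k$ of minimal norm, and set it to zero if no such vector exists. It is then measurable with respect to the $\sigma$-field $\mathcal F$ generated by $\{W_{kj}:k\in\mathcal R,\ j\notin I\}$.

Given a regular eigenvector, let $z\in\mathcal Z$ be nearest to $\lambda$. We have $B(z)w=(1-z/\lambda)v$. Put
$$\tilde w=w-(1-z/\lambda)\sum_{k\in\mathcal R}v_kr_k.$$
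By Eq. (S5), with high probability every regular eigenvector satisfies
$$\tilde w\in K(z),\qquad\tilde w_j=w_j\ \ (j\in I),\qquad\|\tilde w-w\|\le N^{-4},\qquad\max_i|W_i\cdot\tilde w-v_i|\le N^{-2}.\tag{S6}$$

### B. The upper bound in Eq. (6)

Take $I=\emptyset$. Call $i\in\mathcal R$ *large at $z$* if $|W_i\cdot x|\ge N^a\|x\|/2$ for some nonzero $x\in K(z)$, and let $\mathcal N(z)$ count these indices. Let $\Omega_z$ be the event that the rows $B_k(z)$, $k\in\mathcal R$, are linearly independent. It is implied by the event of Lemma 3.

Fix $n$, and let $T\subset\mathcal R$ have $n$ elements. The kernel of the rows in $\mathcal R\setminus T$ contains $K(z)$ and is independent of the rows in $T$. On $\Omega_z$ it has dimension $d+n$. It has an Auerbach basis, that is, a basis of unit vectors in which every $x$ has coefficients bounded by $\|x\|$. Applying Lemma 2(a) to these basis vectors gives
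$$\mathbb P_h(\Omega_z,\text{ all }i\in T\text{ are large at }z)\le\prod_{i\in T}C(H_i/N^a)^\alpha.$$
Therefore
$$\mathbb E_h\Big[\binom{\mathcal N(z)}n\mathbf 1_{\Omega_z}\Big]\le\big(CN^{1-\alpha a}\log^2N\big)^n.$$
Take $n>19/\epsilon$. Markov's inequality and a union bound give $\mathcal N(z)\le N^{1-\alpha a+\epsilon}/2$ for all $z\in\mathcal Z$, with high probability. By Eq. (S6), every $i\notin I_0$ with $|v_i|\ge N^a$ is large at the net point nearest to $\lambda$. ∎

### C. The lower bound in Eq. (6)

Now let $|I|=l$, and suppose that $H\le H_i\le CH$ for all $i\in I$, where $H\geq1$. Call a unit vector $w$ *visible to $I$* if
$$\mathbb P_h(|W_i\cdot x|\ge H/l)\ge l^{-1/2}$$
for all $i\in I$ and all deterministic $x$ with $\|x-w\|\le1/l$. The set of visible vectors is deterministic.

**Lemma 4.** With high probability, uniformly in $I$, every regular eigenvector for which $w$ is visible to $I$ satisfies $\max_{i\in I}|v_i|\ge Hl^{-10}$.

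*Proof. Step 1: the columns in $I$.* Given $\mathcal F$, the vectors $(W_{kj})_{j\in I}$, $k\in\mathcal R$, are independent. Each consists of stable variables conditioned on
$$\sum_{j\in I}W_{kj}\Phi_j=\eta_k:=h_k-\sum_{j\notin I}W_{kj}\Phi_j.$$
By Lemma 1, $\mathbb E_h[W_{kj}\mid\mathcal F]=\beta_j\eta_k$, where $\beta_j$ does not depend on $k$. For $z\in\mathcal Z$ and $j\in I$ put
$$y_*=\sum_{k\in\mathcal R}\eta_kr_k,\qquad y_j=e_j-\sum_{k\in\mathcal R}(W_{kj}-\beta_j\eta_k)r_k.$$
When the vectors of Lemma 3 exist, $y_j-\beta_jy_*$ lies in $K(z)$ and agrees with $e_j$ on $I$. Also, the vectors of $K(z)$ that vanish on $I$ form a space of dimension $d$. Let $\mathcal S(z)$ be the span of that space and $y_*$. Then $\dim\mathcal S(z)\le d+1$, and
$$x-\sum_{j\in I}x_jy_j\in\mathcal S(z)\qquad\text{for all }x\in K(z).\tag{S7}$$

We claim that with high probability $\|y_j\|\le2l^4$ for all $j$ and $z$. Let $(W'_{kj})$ be a conditionally independent copy of these entries given $\mathcal F$, and let $\mathbb E'$ average over the copy. Put
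$$\Gamma_j=\Big(\sum_{k\in\mathcal R}|W_{kj}-W'_{kj}|^\alpha\Big)^{1/\alpha},\qquad\Xi_j=\frac1{l\,\Gamma_j}\Big\|\sum_{k\in\mathcal R}(W_{kj}-W'_{kj})r_k\Big\|.$$
Given $\mathcal F$ and their moduli, the differences have independent uniform signs $\varepsilon_k$. For $p\ge2$ and real numbers $t_k$, the inequalities of Minkowski and Khintchine give
$$\Big(\mathbb E\Big\|\sum_k\varepsilon_kt_kr_k\Big\|^p\Big)^{\alpha/p}\le\frac{C_pg^\alpha}{2N}\sum_{m=1}^N\Big(\sum_kt_k^2|(r_k)_m|^2\Big)^{\alpha/2}\le C_p\sum_k|t_k|^\alpha\|r_k\|^\alpha.$$
Thus every moment of $\Xi_j$ is bounded. Let $\gamma'$ be the exponent conjugate to $\gamma$. By the inequalities of Jensen and Hölder,
$$\|y_j-e_j\|\le l\,(\mathbb E'\Gamma_j^\gamma)^{1/\gamma}\,(\mathbb E'\Xi_j^{\gamma'})^{1/\gamma'}.$$
The middle factor does not depend on $z$. By Eq. (S4), it is at most $l^2$ for all $j\in I$, except with probability $Cl^{-1}\log^3N$. By Markov's inequality with a high moment, the last factor is at most $l$ for all $j$ and $z$, with high probability. This proves the claim.

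*Step 2: the rows in $I$.* Condition on the rows in $\mathcal R$, and suppose that the events of Lemma 3 and Step 1 hold. For each $z$, take an $N^{-4}$-net of the ball of radius $2$ in $\mathcal S(z)$. These nets have $N^{O(1)}$ points in total.

Let $x$ be a net point within $1/l$ of a visible vector. By Lemma 2(a), each $i\in I$ satisfies
$$|W_i\cdot x|\ge H/l\qquad\text{and}\qquad\max_{j\in I}|W_i\cdot y_j|\le Hl^6\tag{S8}$$
with probability at least $l^{-1/2}-Cl^{1-2\alpha}\ge l^{-1/2}/2$. The rows are independent, so the probability that no $i$ does so is at most $e^{-\sqrt l/2}$. With high probability, every such net point therefore has an index $i$ satisfying Eq. (S8).

*Step 3: conclusion.* Suppose that $w$ is visible and that $|v_j|<Hl^{-10}$ for all $j\in I$. By Eq. (2), $\chi_j\le C/H$, so
$$|w_j|=\chi_j|v_j|/|\lambda|\le Cl^{-9}\qquad(j\in I).$$
By Eqs. (S6) and (S7), the vector $\tilde w-\sum_{j\in I}w_jy_j$ lies in $\mathcal S(z)$, at distance $O(l^{-4})$ from $w$. Let $x$ be the nearest net point, and let $i$ satisfy Eq. (S8). Then Eqs. (S5) and (S6) give
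$$|v_i|\ge H/l-Cl^{-8}Hl^6-2N^{-2}\ge H/(2l),$$
which is a contradiction. ∎

We apply Lemma 4 twice, with $\kappa$ small.

First take $cN/l$ disjoint blocks of size $l$ in $\mathcal O\setminus I_0$, with $H=1$. By Lemma 2(d), every unit vector is visible to these blocks. By Markov's inequality, with high probability the conclusion of Lemma 4 holds for at least half of them. Since $\chi_j\ge c$ on $\mathcal O$ and $|\lambda|\le l$, every regular eigenvector satisfies
$$\#\{j\in\mathcal O:|w_j|\ge cl^{-11}\}\ge cN/l.\tag{S9}$$

Next replace $\kappa$ by $13\kappa$, so that the block size is $L\asymp l^{13}$. Put $H=N^{a+131\kappa}$. By property 3, we can form at least $cNH^{-\alpha}/L$ disjoint blocks from the indices with $H\le|h_i|\le2H$.

Let $w$ satisfy Eq. (S9), and let $\|x-w\|\le1/L$. Only $O(N(l^{11}/L)^\alpha)=o(N/l)$ coordinates of $x-w$ exceed $cl^{-11}/2$ in modulus. Hence $x$ also satisfies Eq. (S9), with smaller constants. For every row of a new block, Lemma 2(e) gives
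$$|W_i\cdot x|\ge cl^{-11}H-C\ge H/L$$
with probability at least $c/l\ge L^{-1/2}$. So $w$ is visible to every new block.

With high probability, Lemma 4 again holds for at least half of the blocks. Every regular eigenvector then has at least $N^{1-\alpha a-300\kappa}$ components of modulus at least $HL^{-10}\ge N^a$. Taking $\kappa<\epsilon/300$ completes the proof of Eq. (6).

To obtain Eq. (7), apply Eq. (6) on a fine finite grid of values of $a$. A value near $1/\alpha$ gives the lower bound on $b=b(v)$, and Eq. (S5) gives the upper bound. The exponent $1-\alpha a+2qa$ is linear in $a$, and only $N^{o(1)}$ components exceed $N^{1/\alpha}$. Summing over the layers therefore gives
$$\sum_i|v_i|^{2q}=N^{\max(1,2qb)+o(1)}.$$
At $q=1$ the exponent is $2b$. Taking the ratio proves Eq. (7). ∎

### D. The largest component: proof of Theorem 2(ii)

Fix an index $i$. Almost surely, $GW$ has distinct nonzero eigenvalues and has $e_i$ as a cyclic vector. Indeed, these conditions say that a polynomial on the affine space $\{W:W\Phi=h\}$ does not vanish, so one example suffices. By property 4, we can extend $e_i,\Phi,Gh$ to a basis and let $GW$ permute this basis cyclically.

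In particular the eigenvalues of $M$ are simple. Also, no left eigenvector of $GW$ vanishes at $i$. Hence the rows $B_k(z)$, $k\ne i$, are linearly independent for every $z$.

Condition on these rows. Let $x(z)$ be the vector of cofactors of row $i$ of $B(z)$. It is a polynomial of degree $N-1$ that never vanishes, and at an eigenvalue it is proportional to $w$. Put $\bar W=\mathbb E_hW_i$ and
$$f(z)=zx_i(z)/\chi_i-\bar W\cdot x(z),\qquad P(z)=-\det B(z)=f(z)-(W_i-\bar W)\cdot x(z).$$
Both polynomials have degree $N$, with the same leading coefficient. Lemma 2(a) gives $|\bar W\cdot y|\le CH_i\|y\|$ for all $y$. At an eigenvalue we therefore have
$$\frac{|f(\lambda)|}{\|x(\lambda)\|}=|v_i-\bar W\cdot w|\ge|v_i|-CH_i.\tag{S10}$$

We count zeros of $P$ with a test function that is a difference of subharmonic functions, a device familiar from Ref. [13]. For $t>0$, the function $U_t=\log\max(|f|,t\|x\|)$ is continuous and subharmonic, and it equals $\log|f|$ near infinity. By Riesz's theorem,
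$$U_t(z)=\int\log|z-\zeta|\,\mu_t(d\zeta)+\text{const},$$
where $\mu_t$ is a positive measure of mass $N$ and the constant does not depend on $t$.

Put $\Theta=1+U_t-U_{et}$ and $\nu=\mu_t-\mu_{et}$. The function $\Theta$ is nonnegative. It vanishes where $|f|\le t\|x\|$ and equals one where $|f|\ge et\|x\|$. The measure $\nu$ has total variation at most $2N$ and is supported where $|f|\ge t\|x\|$. Since $\Theta$ vanishes at the zeros of $f$,
$$\sum_{P(\lambda)=0}\Theta(\lambda)=\int\log|P/f|\,d\nu=\int\log|1-Y|\,d\nu,\qquad Y=(W_i-\bar W)\cdot\frac xf.\tag{S11}$$
The measure $\nu$ does not depend on $W_i$.

Take $t=N^{1/\alpha+\epsilon}/4$, so that $H_i=o(t)$, and fix a point in the support of $\nu$. We have $\mathbb EY=0$ and
$$\big|\log|1-Y|+\operatorname{Re}Y\big|\le C\min(|Y|,|Y|^2)+\log_+\frac1{2|1-\operatorname{Re}Y|}.$$
By Lemma 2(a) and $1<\alpha<2$, the first term on the right has mean at most $C(H_i/t)^\alpha$.

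For the second term, note that $(W_i-\bar W)\cdot\Phi=0$. Hence $\operatorname{Re}Y=(W_i-\bar W)\cdot y$ for some $y\in V$ with $\beta:=\|y\|\le2/t$. If $\beta=0$, the term vanishes. Otherwise, by Lemma 2(a) and (b), its mean is
$$\int_0^{1/2}\mathbb P(|1-\operatorname{Re}Y|<\delta)\frac{d\delta}\delta\le C\int_0^{1/2}\min\Big((H_i\beta)^\alpha,\frac{H_i^{1+\alpha}\delta}\beta\Big)\frac{d\delta}\delta\le C(H_i/t)^\alpha\log t.$$

Taking expectations in Eq. (S11) and using Eq. (S10), we obtain
$$\mathbb E_h\#\{\lambda:|v_i|\ge4t\}\le CN(H_i/t)^\alpha\log t.$$
The sum over $i$ is at most $CN^{1-\alpha\epsilon}\log^3N=o(N^{1-\epsilon})$. Markov's inequality completes the proof. ∎

## IV. THE UNCONDITIONED NETWORK

### A. Proof of Theorem 3

A fixed point exists by Brouwer's theorem. Since $\phi(0)\neq0$, no fixed point has $\Phi=0$. For a measurable set $\mathcal B$ of pairs $(W,h)$, the Kac–Rice formula reads
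$$\mathbb E\,\#\{h:W\Phi=h,\ (W,h)\in\mathcal B\}=\int\prod_ip_\sigma(h_i)\;\mathbb E_h\big[|\det(\mathrm{Id}-M)|\,\mathbf 1_{\mathcal B}\big]\,dh.\tag{S12}$$
To verify it, split the states according to the first $j$ with $\Phi_j\ne0$, and condition on all columns except the $j$th. The fixed-point equation expresses column $j$ as a $C^1$ function of $h$, with derivative $(\mathrm{Id}-M)/\Phi_j$. The area formula then gives Eq. (S12).

Divide the states into the cells
$$\mathcal A_s=\{h:se^{-1/\sqrt N}<\sigma\le s\},\qquad s=s_+e^{-k/\sqrt N},\quad k=0,1,\dots$$
We bound three quantities on each cell.

*The density.* By Eq. (S1), on $\mathcal A_s$ we have $\prod_ip_\sigma(h_i)\le\mathcal L\prod_ip_s(h_i)$, where
$$\mathcal L=C\exp\Big(N^{-1/2}\Big|\sum_is\partial_s\log p_s(h_i)\Big|\Big).$$
Under $\mathbb P_s$ the summands are independent, bounded and centered. Hoeffding's lemma gives $\mathbb E_s\mathcal L^4\le C$.

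*The determinant.* On $\mathcal A_s$ we have $\vartheta_\sigma\le(1+CN^{-1/2})\vartheta_s$. The first inequality in Eq. (S3) and the independence of the $h_i$ give
$$\mathbb E_s[\Sigma_k^2\mathbf 1_{\mathcal A_s}]\le C\big((1+CN^{-1/2})\Lambda(s)\big)^k.$$
Since $\sup\Lambda<1$, the variable $\det(\mathrm{Id}-M)\mathbf 1_{\mathcal A_s}$ is bounded in $L^2(\mathbb P_s)$, uniformly in $s$ and $N$. By Hölder's inequality, the right side of Eq. (S12) is at most
$$C\sum_s\mathbb P_s(\mathcal A_s\cap\mathcal B)^{1/4}.\tag{S13}$$

*The probability of the cell.* Choose $c_0>0$ with $|\phi|\ge c_0$ on $[-c_0,c_0]$. If $s\le s_0$ and $s_0$ is small, then on $\mathcal A_s$ at least half of the $h_j$ lie outside this interval. Thus
$$\mathbb P_s(\mathcal A_s)\le2^N(Cs^\alpha)^{N/2}\le s^{N/2},$$
and these cells contribute $o(1)$ to Eq. (S13).

For $s_0\le s\le s_+$, the assumption on the zero gives $|s^\alpha-F(s)|\ge c|s-s_*|$. Under $\mathbb P_s$, $\sigma^\alpha$ is an average of bounded independent variables with mean $F(s)$. Hoeffding's inequality gives
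$$\mathbb P_s(\mathcal A_s)\le Ce^{-cN(s-s_*)^2}.$$

These cells have spacing of order $N^{-1/2}$, so the sum in Eq. (S13) is bounded. This bounds the expected number of fixed points. Moreover, the cells with $|s-s_*|>RN^{-1/2}$ contribute arbitrarily little when $R$ and $N$ are large, and only $O(R)$ cells remain. Hence the sum tends to zero whenever $\mathbb P_{s_N}(\mathcal B)\to0$ for every sequence $s_N\to s_*$.

Apply this to the event that a conclusion of Theorem 2 fails. Then apply it to the event that the spectral radius, or the number of eigenvalues beyond $r$, exceeds an arbitrary sequence $k_N\to\infty$. ∎

### B. Examples

Since $s^{-\alpha}\tau_s(x)p_s(x)\le C_\alpha|x|^{1-\alpha}$,
$$\sup_s\Lambda(s)\le C_\alpha g^\alpha\int|x|^{1-\alpha}\phi'(x)^2|\phi(x)|^{\alpha-2}\,dx.$$
The integral is finite if $\phi(0)\ne0$, so the bound tends to zero as $g\to0$. For $\phi(x)=\tanh(x+\beta)$ the integral is $O(|\beta|^{1-\alpha})$, so the bound tends to zero as $|\beta|\to\infty$ at any fixed $g$.

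Next,
$$\frac{|sF'(s)|}{F(s)}\le C\,\frac{\mathbb E\big[|sZ|\,\phi'(sZ)\big]}{\mathbb E|\phi(sZ)|^\alpha}.$$
In both limits, dominated convergence shows that the right side tends to zero uniformly on $(0,s_+]$. Then $\log(F(s)/s^\alpha)$ has a strictly negative derivative on this interval. The interval contains all positive solutions of Eq. (3), so the solution is unique and simple. The assumptions of Theorem 3 thus hold in both cases.
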